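# "I sample, you sample": When shortlisting makes two bandit learners better than either alone

Claude

*Autonomous unpublished manuscript*

## Abstract

Donahue, Gollapudi and Kollias study a bandit problem in which an algorithm presents $k$ arms and a human, who is also learning, pulls one of them. For two UCB learners, they bound the team's regret in terms of its worse member and find no case where the team beats its better member. We ask what happens when the learners explore by randomizing instead. Suppose they use Gaussian Thompson sampling with posterior variances multiplied by $v_a$ and $v_h$, and let $s=1/v_a+1/v_h$. If $s>1$, the team is polynomially worse than both members on every instance. In particular, two asymptotically optimal samplers have expected regret $T^{1/2-o(1)}$ together. If $s\le1$, regret is logarithmic and the team can beat both members. We find the exact leading constant for $k\ge1+v_a/v_h$ and prove that it is nondecreasing in $k$. For equal learners with $s\le1$, presenting two arms is optimal. It beats both members unless all suboptimal arms have the same mean, and it can save up to half of their regret.

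## 1 Introduction

We start with an example.

> Bea orders lunch every day through an app that shows her a few restaurants. She and the app both see how each meal turns out. The app perturbs its ranking at random, with larger perturbations for restaurants it knows less about. Bea also follows hunches, and her opinion of a rarely tried restaurant swings from day to day. Either of them, acting alone, would soon find the best restaurant. Does it help or hurt that a restaurant now needs the approval of both?

This is the protocol of Donahue et al. (2022), with one change: their learners use deterministic upper confidence bounds (UCB), while ours randomize. Thompson sampling is a standard choice for the algorithm, and there is experimental evidence that people also randomize more when they are more uncertain (Gershman, 2018).

Randomization introduces two opposing effects. A bad arm must be lucky twice to be pulled, which saves regret. The best arm, after a poor start, must also be lucky twice, which can trap the team. This paper determines which effect wins.

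Section 2 discusses earlier work and Section 3 defines the model. Section 4 proves the threshold between logarithmic and polynomial regret (Theorem 1) and computes the logarithmic constant (Theorem 2). Section 5 finds the best number of arms to present (Theorem 3). It also characterizes the pairs of samplers that can achieve *complementarity*, meaning lower regret than either member has alone (Theorem 4). Section 6 lists what remains open.

## 2 Related work

### Multi-armed bandits

Gaussian Thompson sampling attains the lower bound of Lai & Robbins (1985); see Lattimore & Szepesvári (2020, Theorem 36.3). Our Lemma 1 adapts the comparison argument of Agrawal & Goyal (2017) to two rankings.

For a single sampler, Fan & Glynn (2022) and Han (2026) prove laws of large numbers for pull counts. There, each count depends only on that arm's own gap. In a team, suboptimal arms compete for places on the list, so our limits are coupled. The exponent that describes this competition is of the kind used for posterior rankings by Russo (2016).

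A single learner that explores too little can have polynomial regret, for example under approximate inference (Phan et al., 2019) or misspecification (Fan & Glynn, 2021). The latter paper identifies early bad luck on the best arm as the cause, and our lower bound uses the same event. In our setting the failure occurs even when both posteriors are exact. Pant et al. (2022) combine several posterior samples linearly, which rescales the variance of one sampler. Shortlisting instead changes exploration by a different factor for each arm.

### Human-algorithm collaboration

The closest work is Donahue et al. (2022). They prove a regret bound of order $\max(\alpha_a^2,\alpha_h^2)\sqrt{NT\ln T}$ for UCB coefficients $\alpha_a,\alpha_h>1$. Their simulations show no complementarity in the sense of Bansal et al. (2021), and they ask whether this is inherent to the protocol. We show that it is not, although UCB teams do lack it at leading order (Proposition 1).

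Donahue et al. (2024) obtain complementarity with $k=2$ in a one-shot ranking model without learning. Hron et al. (2020) show that a two-stage LinUCB recommender can have linear regret when its stages have mismatched features or priors. Our agents share all their information. In user studies with a different protocol, Pandya et al. (2019) observe that bandit teams can beat both members and that an agent's solo performance need not predict the team's.

## 3 Model and assumptions

### 3.1 Model

There are $N\ge3$ arms. Arm $i$ has i.i.d. rewards $X_{i,1},X_{i,2},\dots\sim\mathcal N(\mu_i,1)$, and $\bar X_{i,n}$ is the average of the first $n$. We assume $\mu_0>\mu_1\ge\dots\ge\mu_{N-1}$ and write $\Delta_i=\mu_0-\mu_i$.

The first $N$ rounds pull each arm once. In each later round $t$, the algorithm presents $k$ arms, the human pulls one of them, denoted $I_t$, and both observe the reward. Thus $k=1$ is the algorithm alone and $k=N$ is the human alone. We write $n_{i,t}$ and $\hat\mu_{i,t}$ for the count and empirical mean of arm $i$ before round $t$. The regret and the Lai–Robbins constant are

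$$R_T=\sum_{t\le T}\Delta_{I_t},\qquad L=\sum_{i\ge1}\frac{2}{\Delta_i}.$$

All asymptotics are for a fixed instance as $T\to\infty$. Positive constants $c,C$ may depend on the instance and the agents.

### 3.2 Algorithm and human behavior

The algorithm and the human give arm $i$ the scores

$$A_{i,t}=\hat\mu_{i,t}+\sqrt{\frac{v_a}{n_{i,t}}}\,Z^a_{i,t},\qquad H_{i,t}=\hat\mu_{i,t}+\sqrt{\frac{v_h}{n_{i,t}}}\,Z^h_{i,t},$$

where $v_a,v_h>0$ and the $Z$'s are independent standard normals. The algorithm presents the $k$ arms with the largest $A$-scores. The human pulls the presented arm with the largest $H$-score. A factor $v=1$ is exact Thompson sampling under a flat prior, and larger factors explore more. We set

$$s=\frac1{v_a}+\frac1{v_h},\qquad \bar v=\max(v_a,v_h).$$

## 4 Theoretical analysis

Throughout this section, $2\le k\le N$. We draw all reward sequences in advance. Let $P_t$ denote probability conditional on these sequences and on the scores before round $t$, and let $q_{i,t}=P_t(I_t=i)$.

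Let $\bar\Phi$ be the standard normal upper tail. The chance of being lucky twice is

$$\pi(w)=P\big(\sqrt{v_a}Z^a>w,\ \sqrt{v_h}Z^h>w\big).$$

The usual Gaussian tail bounds give

$$\pi(0)\ge\tfrac14,\qquad c(1+w)^{-2}e^{-sw^2/2}\le\pi(w)\le\tfrac12e^{-sw^2/2}\quad(w\ge0).\tag{1}$$

Put $\epsilon=\Delta_1/2$, $y=\mu_0-\epsilon$ and $w_T=\sqrt{2\ln T/s}$. When arm 0 has been pulled $n$ times, both of its scores exceed $y$ with probability

$$p_n=\pi(-u_n),\qquad\text{where } u_n=\sqrt n\,(\bar X_{0,n}-y).$$

Call a suboptimal pull after round $N$ *high* if at least one score of the pulled arm exceeds $y$, and *low* otherwise. The first two lemmas bound these two kinds of pull. The third converts pull probabilities into pull counts. All lemmas are proved in Appendix A.

**Lemma 1.** *(a) There are at most $C\ln T+Y$ high pulls up to time $T$, where $Y$ does not depend on $T$ and $\mathbb E[Y]<\infty$.*

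*(b) The number $Y_n$ of low pulls made while $n_{0,t}=n$ satisfies $\mathbb E[Y_n\mid\text{rewards}]\le1/p_n-1$.*

**Lemma 2.** *The sum $\sum_n(1/p_n-1)$ is almost surely finite. If $s\le1$, it has finite mean. If $s>1$, then*

$$\sum_n\mathbb E\big[\min(T,1/p_n-1)\big]\le C\max\big(1,\ T^{1-1/s}e^{-\epsilon w_T/2}\big).$$

**Lemma 3.** *Fix $i\ge1$.*

*(a) There is a constant $\kappa>0$ such that, for any $B>0$, if all empirical means are at most $B$ and $\hat\mu_{i,t}\ge-B$, then $q_{i,t}\ge\kappa e^{-4sB^2n_{i,t}}$.*

*(b) Fix a finite set $S$ of rounds. Given the rewards, the probability that $\sum_{t\in S}q_{i,t}\ge z$ while arm $i$ is pulled at most $m$ times in $S$ is at most $e^{m-z/2}$.*

*(c) Almost surely, the following hold for all rational $x,\delta>0$.*

- *If $q_{i,t}\le t^{-1-\delta}$ for all large $t$ with $n_{i,t}\ge x\ln t$, then $\limsup n_{i,t}/\ln t\le x$.*
- *If $q_{i,t}\ge t^{-1+\delta}$ for all large $t$ with $n_{i,t}\le x\ln t$, then $\liminf n_{i,t}/\ln t\ge x$.*

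Our first theorem gives the order of the team's expected regret.

**Theorem 1.** *On every instance, for every $2\le k\le N-1$,*

$$\mathbb E[R_T]=\begin{cases}O(\ln T)&\text{if }s\le1,\\[2pt] T^{1-1/s}\,e^{-\Theta(\sqrt{\ln T})}&\text{if }s>1.\end{cases}$$

*The upper bounds also hold for $k=N$.*

*Proof.* There are at most $\sum_n\min(T,Y_n)$ low pulls up to time $T$. The upper bounds therefore follow from Lemmas 1 and 2.

For the lower bound, choose $B$ so that the event

$$\mathcal E=\{|\bar X_{j,n}|\le B\text{ for all }j\ge1,\ n\ge1\}$$

has probability at least $1/2$. Let $M>B$ be a constant to be chosen. Condition on any reward sequences that satisfy $\mathcal E$ and $X_{0,1}\le-M-w_T$. Let $\tau$ be the round of the second pull of arm 0. We will show that $\tau>T$ with probability at least $1/4$.

First, we show that the other arms are unlikely to receive a score below $-M$. Put $b=1/(8sB^2)$. If $t\le\tau$ and $n_{j,t}<b\ln t$, then Lemma 3(a) gives $q_{j,t'}\ge\kappa/\sqrt t$ for all $N<t'<t$. By Lemma 3(b),

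$$P(t\le\tau,\ n_{j,t}<b\ln t)\le\beta_t:=t^b\exp\Big(-\frac{\kappa(t-N-1)}{2\sqrt t}\Big),$$

and $\sum_t\beta_t<\infty$. Put $\lambda=(M-B)^2/(2\bar v)$. The $P_t$-probability that arm $j$ has a score below $-M$ is at most $e^{-\lambda n_{j,t}}$. So the probability that this happens for some $j\ge1$ in some round $t\le\tau$ is at most

$$N\sum_{t>N}\big(\beta_te^{-\lambda}+t^{-b\lambda}\big).$$

Choose $M$, independently of $T$, to make this at most $1/4$.

Next, suppose arm 0 is pulled in some round. It must beat another arm's $A$-score because $k<N$, and another arm's $H$-score because $k>1$. Outside the event just bounded, both of its scores in round $\tau$ must therefore exceed $-M$. In each round $t\le\tau$, this has probability at most $\pi(w_T)\le1/(2T)$. Hence $P(\tau\le T)\le3/4$.

Finally, we remove the conditioning. Since $\mathcal E$ is independent of $X_{0,1}$, for large $T$ we obtain

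$$\mathbb E[R_T]\ge\tfrac18\Delta_1(T-1)\,\bar\Phi(w_T+M+\mu_0)\ge T^{1-1/s}e^{-C\sqrt{\ln T}}.\qquad\square$$

Two exact Thompson samplers have $s=2$, so their regret is $T^{1/2-o(1)}$. If the human is an exact sampler, no fixed amount of variance inflation by the algorithm restores logarithmic regret, because the exponent is $1/(1+v_a)$.

We now turn to the leading constant. Define $x_1,\dots,x_{N-1}$ by

$$x_i=\max_{0\le d\le\Delta_i}\frac{U(d)}{Q_i(d)},\tag{2}$$

where

$$Q_i(d)=\frac{\Delta_i^2}{2v_h}+\frac{(\Delta_i-d)^2}{2v_a},\qquad U(d)=1-\frac1{2v_a}\sum_{j=k-1}^{N-1}x_j\,(d-\Delta_j)_+^2.$$

This is a recursion, since on $[0,\Delta_i]$ the function $U$ involves only those $x_j$ with $j<i$. One can read $\mu_0-d$ as the cutoff for being presented. Then $Q_i$ measures the luck that arm $i$ needs, and $1-U$ measures the bad luck needed by the arms it displaces. Set $\Gamma_k=\sum_i\Delta_ix_i$.

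**Lemma 4.** *We have $x_1\ge\dots\ge x_{N-1}$ and*

$$\frac{2}{s\Delta_i^2}<x_i\le\frac{2v_h}{\Delta_i^2},$$

*with equality on the right if and only if $\Delta_i\le\Delta_{k-1}$.*

**Theorem 2.** *Suppose $1+v_a/v_h\le k\le N$. Then, almost surely, $n_{i,T}/\ln T\to x_i$ for every $i\ge1$, and so $R_T/\ln T\to\Gamma_k$. If $s\le1$, then also $\mathbb E[R_T]/\ln T\to\Gamma_k$.*

When $v_a\le v_h$, this covers every $k\ge2$.

*Proof.* Write $\xi_{j,t}=n_{j,t}/\ln t$ for $j\ge1$. We drop the index $t$ from scores.

*Step 1: rough counts.* By Lemmas 1 and 2, there are almost surely finitely many low pulls. Hence each $\xi_{j,t}$ is bounded and $n_{0,t}\sim t$. Apply Lemma 3(a) with $B=\sup_{j,n}|\bar X_{j,n}|<\infty$, followed by Lemma 3(c). This gives $\liminf\xi_{j,t}>0$, so all empirical means converge to the true means. Fix an outcome on which these facts and Lemma 3(c) hold.

Since $-\ln\bar\Phi(u)=u_+^2/2+O(\ln(2+u_+))$, we have, for $j\ge1$ and uniformly over bounded $d$,

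$$\begin{aligned}P_t(A_j>\mu_0-d)&=t^{-\xi_{j,t}(\Delta_j-d)_+^2/(2v_a)+o(1)},\\ P_t(A_j<\mu_0-d)&=t^{-\xi_{j,t}(d-\Delta_j)_+^2/(2v_a)+o(1)}.\end{aligned}\tag{3}$$

The same holds for $H_j$ with $v_h$ in place of $v_a$. Define

$$J_i(\xi)=\min_{d,\,D}\Big[\xi_iQ_i(d)+\frac1{2v_a}\sum_{j\in D}\xi_j(d-\Delta_j)_+^2\Big],$$

where $d\in[0,\Delta_i]$ and $D$ ranges over sets of $N-k$ suboptimal arms other than $i$.

*Step 2: a lower bound on $q_{i,t}$.* Take $d$ and $D$ attaining $J_i(\xi_t)$. Arm $i$ is presented if $A_i>\mu_0-d>A_j$ for all $j\in D$. It is then pulled if $H_i>\hat\mu_{0,t}>H_j$ for all $j\ne i$. For large $t$, each event $H_j<\hat\mu_{0,t}$ has probability at least $1/2$. Independence and (3) give

$$q_{i,t}\ge t^{-J_i(\xi_t)-o(1)}.\tag{4}$$

Taking $d=\Delta_1$ shows that $J_i(\xi)\le\xi_iQ_i(\Delta_1)$. By Lemma 3(c),

$$\liminf_t\xi_{i,t}\ge\frac1{Q_i(\Delta_1)}>\frac2{s\Delta_i^2}.\tag{5}$$

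So far we have not used the assumption $k\ge1+v_a/v_h$.

*Step 3: an upper bound on $q_{i,t}$.* Fix a small $\eta>0$. As $n_{0,t}\sim t$, both scores of arm 0 exceed $\mu_0-\eta$ except with probability exponentially small in $t$. When they do, there are two ways for arm $i$ to be pulled.

In the first, arm 0 is not presented. Then $k$ suboptimal arms have $A_j>\mu_0-\eta$. By (3) and (5), there is $\delta>0$ such that, for all small $\eta$ and large $t$, each such event has probability at most $t^{-(1+\delta)/(sv_a)}$. Since $k\ge1+v_a/v_h=sv_a$, this case has probability $O(t^{-1-\delta})$.

In the second, arm 0 is presented. Then $H_i>\mu_0-\eta$, and the unpresented arms form an admissible set $D$ with $A_j<A_i$ for all $j\in D$. Take a finite grid on $[0,\Delta_i]$ that has mesh at most $\eta$ and contains both endpoints. Let $d$ be the smallest grid point with $A_i\ge\mu_0-d$, or let $d=\Delta_i$ if there is none. Then:

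- if $d<\Delta_i$, we have $A_i\ge\mu_0-d$;
- if $d>0$, we have $A_j<\mu_0-d+\eta$ for all $j\in D$.

At each endpoint, the missing condition corresponds to a term in $J_i$ that is zero. A union bound over $(d,D)$, together with (3), gives for large $t$

$$q_{i,t}\le t^{-J_i(\xi_t)+C\eta}+O(t^{-1-\delta}),\tag{6}$$

where $C$ does not depend on $\eta$.

*Step 4: induction over arms.* Terms with $j>i$ vanish in $J_i$, so $J_i$ is a Lipschitz function of $\xi_1,\dots,\xi_i$ alone. Suppose $\xi_{j,t}\to x_j$ for all $j<i$. By Lemma 4, the terms $x_j(d-\Delta_j)_+^2$ are nonincreasing in $j$. A set $D$ omits arm $i$ and $k-2$ other suboptimal arms, so the smallest sum over $D$ is the sum over $k-1\le j<i$. Therefore

$$J_i(\xi_t)=f(\xi_{i,t})+o(1),\qquad f(x)=1+\min_{0\le d\le\Delta_i}\big[xQ_i(d)-U(d)\big].$$

The function $f$ is strictly increasing, and $f(x_i)=1$ by (2). For rational $0<x<x_i$, (4) and Lemma 3(c) give $\liminf\xi_{i,t}\ge x$. For rational $x>x_i$, (6) with small $\eta$ and Lemma 3(c) give $\limsup\xi_{i,t}\le x$. Hence $\xi_{i,t}\to x_i$.

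*Step 5: expectations.* If $s\le1$, Lemmas 1 and 2 give $R_T\le C\ln T+Y'$ for a single integrable variable $Y'$. Dominated convergence completes the proof. $\square$

The same results supply the single-agent benchmark.

**Corollary 1.** *A sampler with factor $v$ acting alone has $R_T/\ln T\to vL$ almost surely. If $v>1$, then also $\mathbb E[R_T]/\ln T\to vL$.*

*Proof.* Take $k=N$ and $v_h=v$, so that the process does not depend on $v_a$. Theorem 2 and Lemma 4 with $v_a=v$ give the almost sure limit. If $v>1$, choosing $v_a$ large enough that $s\le1$ gives the domination in Step 5. $\square$

For $v=1$, the limit $\mathbb E[R_T]/\ln T\to L$ is Theorem 36.3 of Lattimore & Szepesvári (2020).

## 5 Complementarity results

### 5.1 Varying number of arms presented

A shorter list forces a bad arm to beat more rivals. However, those rivals are then pulled less often, so their scores are noisier and easier to beat. The next theorem shows that the first effect dominates for every arm. Its proof is a ratio argument in the style of Sturm's comparison theorem.

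**Theorem 3.** *Each $x_i$ in (2) is nondecreasing in $k$. Hence $\Gamma_2\le\Gamma_3\le\dots\le\Gamma_N=v_hL$. Moreover, $\Gamma_k<\Gamma_{k+1}$ whenever $\Delta_{k-1}<\Delta_k$.*

*Proof.* Write $x_j,U$ for the quantities with list size $k$, and $x'_j,W$ for those with list size $k+1$. Both $U$ and $W$ are continuously differentiable and nonincreasing. We prove the following claim by induction on $i$: on the part of $[0,\Delta_i]$ where $U>0$, we have $W>0$ and $U/W$ is nonincreasing.

On $[0,\Delta_1]$ we have $U=W=1$. Assume the claim for $i$. If $U(\Delta_i)\le0$, there is nothing more to prove. Otherwise put $r=U(\Delta_i)/W(\Delta_i)>0$. Then $U\ge rW$ on $[0,\Delta_i]$, so (2) gives $x_j\ge rx'_j$ for all $j\le i$. For $d\in[\Delta_i,\Delta_{i+1}]$,

$$-U'(d)=\frac1{v_a}\sum_{j=k-1}^{i}x_j(d-\Delta_j)\ \ge\ \frac r{v_a}\sum_{j=k}^{i}x'_j(d-\Delta_j)=-rW'(d).$$

Thus $U\le rW$ on this interval, and $W>0$ wherever $U>0$. At such points,

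$$W^2\,(U/W)'=U'W-UW'\le W'(rW-U)\le0.$$

This proves the claim.

It follows that $U\le W$ wherever $U>0$ on $[0,\Delta_{N-1}]$. The maximum defining $x_i$ is attained at such a point, so $x_i\le x_i'$. If $\Delta_{k-1}<\Delta_k$, Lemma 4 gives $x_k<2v_h/\Delta_k^2=x'_k$. $\square$

Combining this with Theorem 2, Lemma 4 and Corollary 1 gives a complete answer for equal agents.

**Corollary 2.** *Let $v_a=v_h=v\ge2$ and $2\le k\le N-1$. The team has a strictly smaller value of $\lim\mathbb E[R_T]/\ln T$ than both members if and only if $\Delta_{N-1}>\Delta_{k-1}$. Among all list sizes $1,\dots,N$, size two minimizes this limit. It is the unique minimizer if $\Delta_1<\Delta_2$.*

For $v<2$, the same statements hold for the almost sure limit. Thus two exact Thompson samplers with $\Delta_{N-1}>\Delta_{k-1}$ eventually beat the Lai–Robbins rate on almost every run, although their expected regret is $T^{1/2-o(1)}$.

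### 5.2 Varying reward distribution

As a small example, take $N=3$, $k=2$, $\Delta_1=1$, $\Delta_2=2$ and $v_a=v_h=v$. Then (2) gives $x_1=2v$ and $x_2=(\sqrt2-1)v$. The team's constant is $2\sqrt2\,v$, while each member alone has $3v$. The gain is larger when a few arms are nearly optimal and many are not.

**Theorem 4.** *Fix $v_a,v_h>0$ and consider list sizes $2\le k\le N-1$.*

*(a) If $s>1$, then on every instance the team's expected regret eventually exceeds that of each member by a factor of at least $T^c$.*

*(b) If $s\le1$, then the members alone have $\lim\mathbb E[R_T]/(L\ln T)$ equal to $v_a$ and $v_h$, while the team satisfies*

$$\inf_{N,\,k,\,\mu}\ \liminf_{T\to\infty}\frac{\mathbb E[R_T]}{L\ln T}=\frac1s=\frac{v_av_h}{v_a+v_h}<\min(v_a,v_h).$$

*So asymptotic complementarity in expected regret is possible exactly when $1/v_a+1/v_h\le1$.*

*Proof.* (a) A member acting alone is the case $k=N$, where its partner's factor is irrelevant. Increase that factor slightly to obtain $1<s'<s$. Theorem 1 bounds the member's regret by $O(T^{1-1/s'})$, while the team's is $T^{1-1/s-o(1)}$.

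(b) Here $v_a,v_h>1$, so Corollary 1 gives the members' limits. Inequality (5) holds for every $k\ge2$, and with Fatou's lemma it shows that the infimum is at least $1/s$.

For the reverse inequality, fix $k\ge1+v_a/v_h$. Give $k-1$ arms the gap $m^{-1/2}$ and $m$ further arms the gap 1. The first group contributes $O(\sqrt m)$ to both $\Gamma_k$ and $L$. Since $x_{k-1}=2v_hm$, we have $U(d)\le0$ whenever

$$d\ge d_m:=\big(1+\sqrt{v_a/v_h}\big)\,m^{-1/2}.$$

For large $m$, each arm in the second group therefore has $x_i\le1/Q_i(d_m)$, which tends to $2/s$. Hence $\limsup_m\Gamma_k/L\le1/s$, and Theorem 2 applies. $\square$

For instance, two learners with $v=2$ each incur twice the optimal regret. On suitable instances, their team comes arbitrarily close to the optimum.

### 5.3 Varying agent behavior

Both of the effects above depend on randomization. Following Donahue et al. (2022), a UCB agent with coefficient $\alpha$ uses the score $\hat\mu_{i,t}+\alpha\sqrt{\ln t/n_{i,t}}$.

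**Proposition 1.** *Let both agents use UCB with positive coefficients, the smaller being $\alpha_-$ and the larger $\alpha_+$. For every $k$, almost surely,*

$$\tfrac12\alpha_-^2L\le\liminf\frac{R_T}{\ln T}\le\limsup\frac{R_T}{\ln T}\le\tfrac12\alpha_+^2L.$$

*The two bounds are the almost sure limits of the members acting alone.*

*Proof.* By the law of the iterated logarithm, each score equals $\mu_i+(\alpha+o(1))\sqrt{\ln t/n_{i,t}}$. Also, the pulled arm beats each other arm in at least one of the two rankings.

Eventually both scores of arm 0 exceed $\mu_0$. A pull of arm $i$ then requires $\Delta_i\le(\alpha_++o(1))\sqrt{\ln t/n_{i,t}}$, which gives the upper bound. Consequently, for large $T$, arm 0 is pulled at some $t\in[T/2,T]$, when its scores are $\mu_0+o(1)$. At that round, every $i\ge1$ satisfies $(\alpha_-+o(1))\sqrt{\ln t/n_{i,t}}\le\Delta_i+o(1)$. This gives the lower bound. Taking equal coefficients gives the last statement. $\square$

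Finally, we consider two possible remedies for the trap in Theorem 1. An optimistic algorithm removes it, while partly aligning the agents' noise only lowers the exponent.

**Proposition 2.** *Let $2\le k\le N-1$.*

*(a) If the algorithm uses UCB with $\alpha_a>\sqrt2$ and the human samples with $v_h\ge1$, then $\mathbb E[R_T]=O(\ln T)$.*

*(b) If $v_a=v_h=1$ and the pairs $(Z^a_{i,t},Z^h_{i,t})$ are i.i.d. standard bivariate normal with correlation $\rho\in[0,1)$, then $\mathbb E[R_T]=T^{(1-\rho)/2-o(1)}$.*

*Proof.* (a) The proof of Lemma 1(a) applies after enlarging its constant $C'$ so that the UCB bonus is at most $\epsilon/2$ when $n_{i,t}>C'\ln t$. The expected number of rounds with $A_{0,t}\le y$ is at most

$$\sum_{t,n}\bar\Phi\big(\epsilon\sqrt n+\alpha_a\sqrt{\ln t}\big)\le\sum_{t,n}t^{-\alpha_a^2/2}e^{-n\epsilon^2/2}<\infty.$$

For the remaining rounds, the proofs of Lemmas 1(b) and 2 apply with $\pi(w)=\bar\Phi(w/\sqrt{v_h})$. This function satisfies (1) with $s=1/v_h\le1$.

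(b) The proof of Theorem 1 uses only that the pairs are i.i.d. centered Gaussian vectors satisfying (1). Here (1) holds with $s=2/(1+\rho)$. The upper bound follows from $\pi(w)\le P(Z^a+Z^h>2w)$. The lower bound follows by integrating the density over $[w,w+1/(1+w)]^2$. Finally, $\pi(0)\ge1/4$ because $\rho\ge0$. $\square$

## 6 Conclusion and future directions

When two samplers are joined by a shortlist, the reciprocals of their variance factors add. A total above one makes the team polynomially worse than both members. A total of at most one makes complementarity possible, and for equal agents the best list has two arms.

We have not determined the exact constant for $2\le k<1+v_a/v_h$. In that range, a noisy algorithm may leave the best arm off the list often enough to matter, so Step 3 of Theorem 2 no longer applies. Our results are also asymptotic and assume Gaussian rewards. The lower bound uses an arbitrarily bad first reward, so with bounded rewards the threshold may depend on the instance.

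## References

S. Agrawal and N. Goyal. Near-optimal regret bounds for Thompson sampling. *Journal of the ACM*, 64(5), 2017.

G. Bansal, T. Wu, J. Zhou, R. Fok, B. Nushi, E. Kamar, M. T. Ribeiro, and D. Weld. Does the whole exceed its parts? The effect of AI explanations on complementary team performance. *CHI*, 2021.

K. Donahue, S. Gollapudi, and K. Kollias. "I pick you choose": Joint human-algorithm decision making in multi-armed bandits. *NeurIPS Workshop on Human in the Loop Learning*, 2022.

K. Donahue, S. Gollapudi, and K. Kollias. When are two lists better than one? Benefits and harms in joint decision-making. *AAAI*, 2024.

L. Fan and P. W. Glynn. The fragility of optimized bandit algorithms. arXiv:2109.13595, 2021.

L. Fan and P. W. Glynn. The typical behavior of bandit algorithms. arXiv:2210.05660, 2022.

S. J. Gershman. Deconstructing the human algorithms for exploration. *Cognition*, 173:34–42, 2018.

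Q. Han. Thompson sampling: Precise arm-pull dynamics and adaptive inference. arXiv:2601.21131, 2026.

J. Hron, K. Krauth, M. I. Jordan, and N. Kilbertus. Exploration in two-stage recommender systems. arXiv:2009.08956, 2020.

T. L. Lai and H. Robbins. Asymptotically efficient adaptive allocation rules. *Advances in Applied Mathematics*, 6(1):4–22, 1985.

T. Lattimore and C. Szepesvári. *Bandit Algorithms*. Cambridge University Press, 2020.

R. Pandya, S. H. Huang, D. Hadfield-Menell, and A. D. Dragan. Human-AI learning performance in multi-armed bandits. *AIES*, 2019.

K. A. Pant, A. Hegde, and K. V. Srinivas. Thompson sampling with virtual helping agents. arXiv:2209.08197, 2022.

M. Phan, Y. Abbasi-Yadkori, and J. Domke. Thompson sampling with approximate inference. arXiv:1908.04970, 2019.

D. Russo. Simple Bayesian algorithms for best arm identification. arXiv:1602.08448, 2016.

## A Supplementary proofs

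**Proof of Lemma 1.** (a) Put $C'=16\bar v/\epsilon^2$ and split the high pulls of arm $i$ into three groups.

1. Pulls with $n_{i,t}\le C'\ln t$. There are at most $C'\ln T$ of these up to time $T$.
2. Pulls with $\hat\mu_{i,t}>y-\epsilon/2$. There is at most one for each $n$ with $\bar X_{i,n}>y-\epsilon/2$. Since $\mu_i\le y-\epsilon$, their expected number over all time is at most $\sum_ne^{-n\epsilon^2/8}$.
3. All other high pulls. Such a pull occurs in round $t$ with probability at most $\exp(-C'\epsilon^2\ln t/(8\bar v))=t^{-2}$.

Let $Y$ count the last two groups over all arms and all time.

(b) Let $O_t$ be the event that both scores of arm 0 exceed $y$. Let $G_t$ be the event that both of the following hold:

- at most $k-1$ suboptimal arms have $A$-score above $y$;
- the $k-1$ suboptimal arms with the largest $A$-scores all have $H$-score at most $y$.

The events $O_t$ and $G_t$ are independent under $P_t$. On $G_t\cap O_t$, arm 0 is presented together with those $k-1$ arms, and it is pulled.

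A low pull implies $G_t$. Indeed, the pulled arm is presented and has $A$-score at most $y$, which gives the first condition. The top $k-1$ suboptimal arms are always presented, so their $H$-scores are at most that of the pulled arm, which gives the second. Hence, when $n_{0,t}=n$,

$$P_t(\text{low pull})\le(1-p_n)P_t(G_t)\le(1/p_n-1)\,P_t(I_t=0).$$

Sum over the rounds with $n_{0,t}=n$ and take expectations given the rewards. At most one of these rounds pulls arm 0, which proves the claim. $\square$

**Proof of Lemma 2.** We have $u_n\sim\mathcal N(\epsilon\sqrt n,1)$. If $u_n\ge0$, then $p_n\ge1/4$, and a union bound gives $1/p_n-1\le8\bar\Phi(u_n/\sqrt{\bar v})$. This bound has mean $8\bar\Phi\big(\epsilon\sqrt{n/(1+\bar v)}\big)$, which is summable. Almost surely $u_n\ge0$ for all but finitely many $n$, so the first statement follows.

Now let $u_n=-w<0$. The density of $u_n$ there is at most $e^{-n\epsilon^2/2}e^{-w^2/2-\epsilon w}$. By (1), these values contribute at most

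$$C\sum_ne^{-n\epsilon^2/2}\int_0^\infty(1+w)^2e^{-\epsilon w/2}g(w)\,dw=O\big(\sup_wg(w)\big)$$

to $\sum_n\mathbb E[\min(T,1/p_n-1)]$, where

$$g(w)=\min\big(T,e^{sw^2/2}\big)\,e^{-w^2/2-\epsilon w/2}.$$

If $s\le1$, then $g\le1$, and monotone convergence as $T\to\infty$ gives the second statement. If $s>1$, then $\ln g$ is convex on $[0,w_T]$ and decreasing afterwards. So $\sup g=\max(g(0),g(w_T))$, which gives the third. $\square$

**Proof of Lemma 3.** (a) Arm $i$ is pulled if both of its scores exceed $B$ and all other scores are below $B$. By symmetry of the noise, this has probability at least $\pi(0)^{N-1}\pi(2B\sqrt{n_{i,t}})$. By (1), $\pi(w)\ge c\,e^{-sw^2}$ for $w\ge0$, with a smaller constant $c$.

(b) Under $P_t$, the mean of $e^{-\mathbb 1(I_t=i)}$ is $1-(1-1/e)q_{i,t}\le e^{-q_{i,t}/2}$. Hence

$$\exp\Big(\sum_{t\in S}\big(q_{i,t}/2-\mathbb 1(I_t=i)\big)\Big)$$

has mean at most 1 given the rewards. Apply Markov's inequality.

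(c) Under the first hypothesis, the events $\{I_t=i,\ n_{i,t}\ge x\ln t\}$ have summable conditional probabilities. By the conditional Borel–Cantelli lemma, only finitely many occur. So $n_{i,t}\le x\ln t+O(1)$.

For the second statement, let $S_m$ be the set of rounds in $(2^m,2^{m+1}]$. Consider the event that $q_{i,t}\ge t^{-1+\delta}$ throughout $S_m$ while arm $i$ is pulled at most $m^2$ times in $S_m$. By (b), it has probability at most $\exp(m^2-2^{m\delta-2})$, so almost surely it occurs for only finitely many $m$.

Under the second hypothesis, for each large $m$ it follows that either some $t\in S_m$ has $n_{i,t}>x\ln t$, or $S_m$ contains more than $m^2$ pulls of arm $i$. In both cases $n_{i,t}\ge xm\ln2$ throughout $S_{m+1}$. This gives $\liminf n_{i,t}/\ln t\ge x$. $\square$

**Proof of Lemma 4.** Since $U(\Delta_1)=1$, we have $x_i\ge1/Q_i(\Delta_1)>2/(s\Delta_i^2)$. In particular all $x_j$ are positive, so $U$ is nonincreasing and at most 1.

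Also, $Q_i(d)\ge\Delta_i^2/(2v_h)$, with equality only at $d=\Delta_i$. This gives the upper bound. Equality holds exactly when $U(\Delta_i)=1$, that is, when $\Delta_i\le\Delta_{k-1}$.

Finally, let $d$ attain the maximum defining $x_{i+1}$, and put $d'=\min(d,\Delta_i)$. Then $U(d')\ge U(d)>0$ and $Q_i(d')\le Q_{i+1}(d)$. Hence $x_i\ge x_{i+1}$. $\square$
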